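# AVERAGE DERIVATIVE ESTIMATION UNDER A MEASUREMENT BUDGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a density-weighted average derivative can be estimated when $d$ regressors are observed with error and $N$ measurements may be divided freely among the sampled units. The regression function and the compactly supported regressor density have Hölder smoothness $s>1$. Replicates are conditionally i.i.d. and unbiased, with $4d+8$ bounded moments. Their distribution is unknown and may depend on the regressors and the outcome. If the allocation is fixed in advance, the $\sqrt N$ rate is attainable if and only if $s\ge 2+d/4$, exactly one derivative more than is needed without error. If it is chosen sequentially, the rate is attainable above $s=3/2+\max(d,2)/4$ and unattainable below. In both cases we find the minimax exponent for all $s>1$ and $d$, and it is unchanged when the error is known to be Gaussian or Laplace. For $s>2+d/4$ we obtain asymptotic normality and consistent standard errors with an average number of measurements per unit arbitrarily close to one. Unequal replication is essential: under Gaussian error, no balanced design attains the $\sqrt N$ rate for any finite $s$.

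## 1. Introduction

The density-weighted average derivative of Powell, Stock and Stoker (1989) summarizes the marginal effects in a nonparametric regression and recovers single-index coefficients up to scale. Much of its appeal is that it can be estimated at the parametric rate. This property was extended to a mismeasured regressor by Fan (1995) for a known ordinary smooth error law. Dong, Otsu and Taylor (2021) treated an unknown symmetric law, possibly Gaussian, and Dong and Sasaki (2022) removed the symmetry. The last two papers use two measurements per unit.

All three estimators divide by the characteristic function of an error that is independent of the regressor. The smoother the error, the more smoothness they need from the model. For Gaussian error, Dong, Otsu and Taylor assume that the regressor density and the regression function are infinitely differentiable, and that an infinite series in their derivatives has finite variance. They suggest that infinite differentiability cannot be dropped.

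We show that this suggestion is correct, in the minimax sense, for their sampling design, and that the design is the cause. Suppose the regression function and the compactly supported density of the $d$ regressors have $s>1$ derivatives. With two Gaussian measurements on each of $N/2$ units, the minimax error decays more slowly than any power of $N$. The same $N$ measurements, spread unequally, give the $\sqrt N$ rate once $s\ge2+d/4$. The estimator needs only conditionally i.i.d., unbiased replicates with $4d+8$ bounded moments. The error may be asymmetric, discrete, and dependent on the regressors and the outcome.

No allocation fixed in advance works under less smoothness. A sequential allocation does, and its threshold is $3/2+\max(d,2)/4$. We also find the minimax rates below the thresholds, exactly for allocations fixed in advance and up to logarithms for sequential ones. The lower bounds hold for known Gaussian and known Laplace errors alike, so once the design is optimized these supersmooth and ordinary smooth laws have the same minimax exponents.

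The price is that a few units must be measured many times. Under Gaussian error and $s\ge2+d/4$, we show that the largest replication count needed for the $\sqrt N$ rate is $N^{1/(2s-1)+o(1)}$. Our tuning uses $s$, and we leave open whether a logarithm is lost exactly at the sequential threshold.

Several ingredients come from other fields. Our substitute for the deconvolution kernel uses the randomized multilevel debiasing of Rhee and Glynn (2015), in the form given by Blanchet and Glynn (2015). Remeasuring only the units near a point of interest is familiar in nested simulation (Broadie, Du and Moallemi, 2011). The closest work on budgets is Wang *et al.* (2022), who compare balanced and sequential sampling for means, quantiles, trimmed means and maxima of a latent distribution. Two recent preprints study unequal replication for estimating that distribution [13] and adaptive estimation of nested expectations [17].

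The average derivative differs from those targets in being quadratic, so that information about it comes from pairs of nearby units. Without measurement error this produces the elbow of Bickel and Ritov (1988) and Birgé and Massart (1995), whose perturbations we adapt. Butucea, Rohde and Steinberger (2023) found that interaction moves this elbow under local privacy, and one of our sequential lower bounds has the product form found by Acharya *et al.* (2022) for information-constrained testing. Here the constraint is a total cost, and a procedure may return to any unit at any time.

Section 2 gives the model, the estimator and the results. The proofs are in the Appendix.

## 2. Main result

### 2.1. Setup and estimator

Each unit has an outcome $Y$ and an unobserved regressor $X^*\in\mathbb R^d$ with density $f$. The regressor can be measured repeatedly:
$$
Y=g(X^*)+u,\quad E[u|X^*]=0,\qquad X^{(m)}=X^*+\epsilon^{(m)},\quad m=1,2,\dots \tag{1}
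$$
With $G=gf$, the parameter of interest is
$$
\theta=E[\nabla g(X^*)f(X^*)]=-2\int G\,\nabla f .
$$

A *design with budget $N$* takes at most $N$ steps. At each step it selects a new or previously sampled unit and obtains one measurement. The outcome is observed with a unit's first measurement. In a *sequential* design the selection may depend on all past data and on independent randomization. In a *preassigned* design the replication counts are chosen, possibly at random, before any data are seen. A *balanced* design measures every sampled unit the same nonrandom number of times.

We now construct the preassigned estimator. Let $K$ be an even, infinitely differentiable, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil2s\rceil$. Put $h_j=2^{-j/2}$, $K_j=h_j^{-d}K(\cdot/h_j)$ for $j\ge0$, and $K_{-1}=0$. Define
$$
\begin{aligned}
W_j&=K_j-K_{j-1},\\
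V_j&=-2\nabla\{3(K_j+K_{j-1})-2(K_j*K_j+K_j*K_{j-1}+K_{j-1}*K_{j-1})\}.
\end{aligned}
$$
These kernels give a Calderón-type decomposition of $\theta$ by scale (Lemma 2):
$$
\theta=\sum_{j\ge0}\theta_j,\qquad \theta_j=\int (W_j*G)(V_j*f).
$$

For each unit, independently draw a level $L\ge0$ with $P(L\ge l)=\pi_l$, and take $2^L$ measurements. Let $\bar X_l$ be the mean of the first $2^l$ measurements and $\bar X_l'$ the mean of the next $2^l$. For a function $\psi$, set
$$
\begin{aligned}
\mathbb K_j[\psi](x)={}&\frac{1\{L\ge j\}}{\pi_j}\psi(x-\bar X_j)\\
&+\sum_{l>j}\frac{1\{L\ge l\}}{\pi_l}\Big\{\psi(x-\bar X_l)-\tfrac12\psi(x-\bar X_{l-1})-\tfrac12\psi(x-\bar X_{l-1}')\Big\}.
\end{aligned}\tag{2}
$$
Like a deconvolution kernel, this is unbiased for $\psi(x-X^*)$ (Lemma 1), but it does not involve the error law. Write $\mathbb W_{ij}$ and $\mathbb V_{ij}$ for $\mathbb K_j[W_j]$ and $\mathbb K_j[V_j]$ computed from unit $i$. Based on $n$ units, the estimator is
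$$
\hat\theta=\frac1{n(n-1)}\sum_{i\ne k}H(i,k),\qquad H=\sum_{j=0}^JH_j,\qquad H_j(i,k)=Y_i\int\mathbb W_{ij}\mathbb V_{kj}. \tag{3}
$$
The sequential estimator uses the same kernels, but first screens the units so that those measured heavily are close to one another. It is defined in Appendix C.

### 2.2. Asymptotic properties

Let $\|\cdot\|_{C^s}$ be the Hölder norm of order $s>1$ on $\mathbb R^d$, and let $M$ be a sufficiently large constant. When the error law is unknown, we use the following conditions.

**Assumption U.**

**(1):** *The units $(Y_i,X_i^*,F_i)$ are i.i.d. and satisfy (1), where $F_i$ is an unobserved probability law on $\mathbb R^d$. The density $f$ is supported in $[0,1]^d$, $\|f\|_{C^s}\le M$, $\|g\|_{C^s}\le M$, and $E[Y^2|X^*]\le M$.*

**(2):** *Given the units, all errors are independent, and those of unit $i$ have law $F_i$. Almost surely, $\int e\,dF_i(e)=0$ and $\int|e|^q dF_i(e)\le M$, where $q=4d+8$.*

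Condition (1) makes $f$ vanish at the boundary of its support, as in Powell, Stock and Stoker (1989). Condition (2) allows $F_i$ to depend arbitrarily on $(Y_i,X_i^*)$. Neither condition links the smoothness of $f$ and $g$ to that of the error.

The lower bounds are proved in a much smaller model, with a known classical error.

**Assumption K.** *Assumption U holds with $F_i=F_0$, a known law whose Kullback–Leibler divergence from its translate by $x$ is at most $C_0|x|^2$ for $|x|\le1$.*

Nondegenerate Gaussian laws and products of Laplace laws qualify.

Fix $\alpha\in(0,1/2)$. The *minimax error* over a family of designs is the infimum of those $t$ for which some design in the family and some estimator $\tilde\theta$ satisfy $P(|\tilde\theta-\theta|>t)\le\alpha$ throughout the model. Denote it by $R_P(N)$ for preassigned designs and $R_S(N)$ for sequential designs. Let
$$
\kappa_0=2s+\frac d2,\qquad \kappa_P=\kappa_0+2,\qquad
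\kappa_S=\begin{cases}\kappa_0+3/2,& d=1,\\ \kappa_0+1,&2\le d<4s+2,\\ \kappa_0\,d/(d-1),&d\ge4s+2,\end{cases}
$$
and $s_*=3/2+\max(d,2)/4$.

**Theorem 1.** *Let $d\ge1$ and $s>1$, and let the model be given by either Assumption U or Assumption K. As $N\to\infty$:*

*(i) $R_P(N)\asymp N^{-1/2}+N^{-(2s-1)/\kappa_P}$. In particular, $R_P(N)\asymp N^{-1/2}$ if and only if $s\ge2+d/4$.*

*(ii) If $s>s_*$, then $R_S(N)\asymp N^{-1/2}$. If $s\le s_*$, then $R_S(N)$ is of order $N^{-(2s-1)/\kappa_S}$ up to powers of $\log N$. The logarithms are absent when $s<s_*$, $d\neq2$ and $d<4s+2$.*

Without measurement error the rate has the same form with $\kappa_0$, and the threshold is $1+d/4$. For a scalar regressor the comparison is as follows.

| Design | Rate below the threshold | Threshold for $s$ |
|---|---|---|
| No measurement error | $N^{-(4s-2)/(4s+1)}$ | $5/4$ |
| Sequential | $N^{-(4s-2)/(4s+4)}$ | $2$ |
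| Preassigned | $N^{-(4s-2)/(4s+5)}$ | $9/4$ |

The exponents have a simple explanation. Locating a unit to within $h$ costs about $h^{-2}$ measurements, so only a fraction $h^2$ of $N$ units can be located. If these units are chosen blindly, a fraction $h^4$ of the close pairs is retained. If they are chosen to be neighbors, a fraction $h^2$ is retained. When $d=1$, finding the neighbors is the dominant cost. When $d>4s+2$, most units have no close neighbor and can be abandoned early.

The next result shows how unequal the allocation must be.

**Theorem 2.** *Let $s>1$ and $\eta>0$.*

*(i) Suppose Assumption K holds with $F_0=N(0,\sigma^2I_d)$. There is $c>0$ such that, for large $N$ and all $1\le m\le N$, the minimax error over sequential designs that measure no unit more than $m$ times is at least $cN^{-\eta}m^{-(2s-1)/2}$. Over balanced designs it is at least $cN^{-1/2+1/(4s)-\eta}$.*

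*(ii) Suppose $s\ge2+d/4$ and Assumption U holds with $q=4d+9+4/\eta$. Then the rate $N^{-1/2}$ is attained by a preassigned design that measures no unit more than $N^{1/(2s-1)+\eta}$ times.*

Taking $m=2$ in (i) shows that no finite smoothness gives a polynomial rate from two Gaussian measurements per unit.

The proof of Theorem 1 also yields feasible inference, under a sampling scheme that does not depend on the sample size.

**Corollary.** *Suppose Assumption U holds with $s>2+d/4$. Let $\pi_l=\tau2^{-(1+\eta)l}$ for $l\ge1$, where $0<\tau\le1$ and $0<\eta<\min(1/2,\,s-2-d/4)$. Choose $J$ so that $nh_J^{4s-2}\to0$ and $nh_J^{d+6+4\eta}\to\infty$. Then*
$$
\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,\Sigma)
$$
*for a finite matrix $\Sigma$, which is consistently estimated by the sample covariance of*
$$
\hat r_i=\frac1{n-1}\sum_{k\ne i}\{H(i,k)+H(k,i)\}.
$$

The expected number of measurements per unit is $1+\tau/\{2(2^\eta-1)\}$. It can be made arbitrarily close to one, although $\Sigma$ depends on this choice. In a single-index model with $\theta\ne0$, the delta method gives $\sqrt n$ inference on the direction of the index.

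## Appendix A. Proof of Theorem 1 (preassigned case)

Throughout, upper bounds are proved under Assumption U and lower bounds under Assumption K. Constants $c,C$ do not depend on $j$, $n$, $N$ or the law within the model. We write $\|\cdot\|$ for the $L^2$ norm of a random vector and $\|\cdot\|_p$ for the $L^p$ norm of a function. Conditioning on a unit means conditioning on $(Y,X^*,F)$. Let
$$
\rho_j(x)=h_j^{-d}(1+|x|/h_j)^{-2d-2}.
$$

### A.1. Upper bound

Suppose $\pi_l\ge c2^{-3(l-j)/2}\pi_j$ for $l\ge j$. By Lemma 1, $\mathbb W_{ij}(x)$ and $\mathbb V_{ij}(x)$ have conditional means $W_j(x-X_i^*)$ and $V_j(x-X_i^*)$, and
$$
E\big[|\mathbb W_{ij}(x)|^2+h_j^2|\mathbb V_{ij}(x)|^2\,\big|\,\text{unit}\big]^{1/2}\le C\pi_j^{-1/2}\rho_j(x-X_i^*). \tag{4}
$$
Hence $EH_j(i,k)=\theta_j$. The Hoeffding decomposition gives
$$
\hat\theta-\sum_{j\le J}\theta_j=\frac1n\sum_{i=1}^n\sum_{j\le J}\{r_j(i)-2\theta_j\}+\sum_{j\le J}D_j, \tag{5}
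$$
where $\|D_j\|\le C\|H_j\|/n$ and
$$
r_j(i)=Y_i\int\mathbb W_{ij}(V_j*f)+\int(W_j*G)\mathbb V_{ij}.
$$
By Minkowski's integral inequality, (4) and Lemma 2,
$$
\|r_j\|\le C\pi_j^{-1/2}h_j^{s-1}. \tag{6}
$$
Similarly, given the two units, the $L^2$ norm of $H_j(i,k)$ is at most $C|Y_i|\pi_j^{-1}h_j^{-1}(\rho_j*\rho_j)(X_i^*-X_k^*)$. Since $f$ and $E[Y^2|X^*]$ are bounded and $\|\rho_j*\rho_j\|_2\le Ch_j^{-d/2}$,
$$
\|H_j\|\le C\pi_j^{-1}h_j^{-1-d/2}. \tag{7}
$$

Now take
$$
\pi_l=2^{-l-\min(l,|l-J|)/8}.
$$
This sequence decreases from $\pi_0=1$, meets the condition above, and has $E2^L\le\sum_l2^l\pi_l\le C$. For $j\le J$ we have both $\pi_j^{-1}\le h_j^{-9/4}$ and $\pi_j^{-1}\le h_j^{-2}(h_j/h_J)^{1/4}$. Use the first bound in (6), the second in (7), and Lemma 2 for the bias. Summing over $j$ gives
$$
\|\hat\theta-\theta\|\le C\big\{h_J^{2s-1}+n^{-1/2}\max(1,h_J^{s-9/4})+n^{-1}h_J^{-3-d/2}\big\}. \tag{8}
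$$
With $h_J\asymp n^{-1/\kappa_P}$, the last term is of order $h_J^{2s-1}$, and $n^{-1/2}h_J^{s-9/4}\asymp h_J^{2s-1+(d-1)/4}$. Thus (8) is $O(n^{-1/2}+n^{-(2s-1)/\kappa_P})$.

Let $n=\lfloor cN\rfloor$. For small $c$, the drawn counts total more than $N$ with probability at most $\alpha/2$. In that event take no measurements and report zero. Chebyshev's inequality completes the upper bound.

### A.2. Lower bound

Suppose $\theta=0$ under $P_0$ and $|\theta|\ge\Delta$ under every law in a mixture. If the two resulting laws of the data are at total variation distance less than $1-2\alpha$ for every design considered, the minimax error is at least $\Delta/2$. We may assume that the design uses only units $1,\dots,N$.

Let $f_0$ be an infinitely differentiable density supported in $[0,1]^d$ and equal to one on $\mathcal C=[1/4,3/4]^d$. Under $P_0$, $X^*$ has density $f_0$ and $Y$ is an independent random sign, so $\theta=0$.

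*The parametric term.* Fix a smooth, compactly supported $g_1$ with $\int f_0^2\,\partial_1g_1\neq0$. Give $(X^*,Y)$ the density $\frac12f_0(x)\{1+cN^{-1/2}yg_1(x)\}$ for $y=\pm1$. Even if all $N$ regressors were observed, the Kullback–Leibler divergence from $P_0$ would be at most $Cc^2$. Hence $R_P(N)\ge R_S(N)\ge cN^{-1/2}$.

*The perturbations.* Take a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $|\varphi|+|\partial_1\varphi|\le1$. Divide $\mathcal C$ into cubic *cells* of side $h$ with lower corners $x_a$. Put
$$
\zeta_a(x,y)=(\varphi+y\,\partial_1\varphi)\Big(\frac{x-x_a}h\Big),\qquad \delta=c_0h^s\le\tfrac12 .
$$
For a vector of signs $\omega$, let $P_\omega$ give $(X^*,Y)$ the density
$$
\tfrac12f_0(x)\Big\{1+\delta\sum_a\omega_a\zeta_a(x,y)\Big\}.
$$
On cell $a$, with rescaled arguments, $f=1+\delta\omega_a\varphi$ and $G=\delta\omega_a\partial_1\varphi$. Both $f-f_0$ and $g=G/f$, extended by zero, have $C^s$ norm at most $Cc_0$. So $P_\omega$ is in the model for small $c_0$. For every $\omega$, the first coordinate of $\theta$ equals $-2^{1-d}\delta^2h^{-1}\int(\partial_1\varphi)^2$. Thus we may take
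$$
\Delta=c\,c_0^2h^{2s-1}. \tag{9}
$$

*Side information.* Group the cells into cubic *blocks* of side $b\ge h$. Before sampling, reveal the information $\mathcal G$ consisting of the design's randomization, all $N$ outcomes, and the block of each $X_i^*$ (or the fact that $X_i^*\notin\mathcal C$). Let $\mathcal D$ consist of $\mathcal G$ and the measurements. It suffices to bound the distance between the laws of $\mathcal D$.

The selections depend only on observed quantities, so the posterior of the regressors factorizes over units at every step. The likelihood ratio on $\mathcal D$ of the uniform mixture of the $P_\omega$ to $P_0$ is therefore
$$
\Lambda=E_\omega\prod_{i=1}^N\Big(1+\delta\sum_a\omega_av_{ia}\Big),\qquad v_{ia}=E_0[\zeta_a(X_i^*,Y_i)\,|\,\mathcal D]. \tag{10}
$$
Since $E_0[\zeta_a(X_i^*,Y_i)|\mathcal G]=0$, the law of $\mathcal G$ is the same under every hypothesis. Everything so far applies to sequential designs too.

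*Preassigned designs.* Take $b=h$ and condition on the randomization, which fixes the counts $m_i$. Under $P_0$ the vectors $(v_{ia})_a$ are independent over $i$, are centered, and have at most one nonzero coordinate. A unit falls in cell $a$ with probability $h^d$, so Lemma 3 gives
$$
\Gamma_a:=\sum_iE_0v_{ia}^2\le Ch^{d+2}N.
$$
Consequently
$$
E_0\Lambda^2=E_{\omega,\omega'}\prod_i\Big(1+\delta^2\sum_a\omega_a\omega_a'E_0v_{ia}^2\Big)
\le\prod_a\cosh(\delta^2\Gamma_a)\le\exp(C\delta^4h^{d+4}N^2).
$$
With $h\asymp N^{-1/\kappa_P}$ the exponent is at most $Cc_0^4$. Taking $c_0$ small and using (9) proves part (i). ∎

The error-free benchmark follows from the same proof, with exact kernels and $\pi_j=1$ in (6)–(7), and with $\Gamma_a\le h^dN$.

## Appendix B. Lemmas

We repeatedly use the inequality $1+|x|\le(1+|y|)(1+|x-y|)$. Also, by the Marcinkiewicz–Zygmund inequality, the error of a mean of $2^l$ replicates has conditional $L^q$ norm at most $Ch_l$.

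**Lemma 1.** *Let $\psi=h_j^{-d}\psi_0(\cdot/h_j)$ with $\psi_0\in C_c^\infty$, and suppose $\pi_l\ge c2^{-3(l-j)/2}\pi_j$ for $l\ge j$. Under Assumption U (2),*
$$
E[\mathbb K_j[\psi](x)\,|\,\text{unit}]=\psi(x-X^*),\qquad
E[|\mathbb K_j[\psi](x)|^2\,|\,\text{unit}]^{1/2}\le C\pi_j^{-1/2}\rho_j(x-X^*).
$$
*This applies to $W_j$ and $h_jV_j$ with a constant independent of $j$.*

*Proof.* Condition on the unit. We have $|\psi|+h_j^2|\nabla^2\psi|\le C\rho_j$. Hence
$$
|\psi(x-\bar X_j)|\le C(1+|\bar X_j-X^*|/h_j)^{2d+2}\rho_j(x-X^*),
$$
so the first term of (2) satisfies the bound.

For $l>j$, let $e=|\bar X_{l-1}-X^*|+|\bar X'_{l-1}-X^*|$. Since $\bar X_l$ is the midpoint of $\bar X_{l-1}$ and $\bar X_{l-1}'$, the expression in braces in (2) is a second difference. Its absolute value is at most
$$
C(e/h_j)^2(1+e/h_j)^{2d+2}\rho_j(x-X^*).
$$
As $q=2(2d+4)$, this has $L^2$ norm at most $C2^{j-l}\rho_j(x-X^*)$. The $l$-th term of (2) therefore has norm at most $C\pi_j^{-1/2}2^{-(l-j)/4}\rho_j(x-X^*)$, which is summable in $l$.

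We may thus take expectations term by term. They telescope to $\lim_lE\psi(x-\bar X_l)=\psi(x-X^*)$. Finally, $W_j$ and $h_jV_j$ have the stated form, with one profile for $j=0$ and one for all $j\ge1$. ∎

**Lemma 2.** *Under Assumption U (1),*
$$
\|W_j*G\|_\infty\le Ch_j^s,\qquad \|V_j*f\|_\infty\le Ch_j^{s-1},\qquad \Big|\theta-\sum_{j\le J}\theta_j\Big|\le Ch_J^{2s-1}.
$$

*Proof.* The Fourier transform of $K$ satisfies $K^{\rm ft}(t)=1+O(|t|^{\lceil2s\rceil+1})$. So for $j\ge1$ the moments of $W_j$ and $h_jV_j$ of orders $0,\dots,\lceil2s\rceil$ vanish. The first two bounds follow by Taylor expansion of $G$ and $f$. For $j=0$ they are immediate.

Let $p(x)=3x^2-2x^3$, so that $p(x)-p(y)=(x-y)\{3(x+y)-2(x^2+xy+y^2)\}$. By Plancherel's identity and telescoping,
$$
\Big|\theta-\sum_{j\le J}\theta_j\Big|\le C\int|1-p(K^{\rm ft}(h_Jt))|\,|t|\,|f^{\rm ft}(t)|\,|G^{\rm ft}(t)|\,dt .
$$
Compact support gives $\|f-h^{-d}K(\cdot/h)*f\|_2\le Ch^s$ for $h\le1$. Since $|K^{\rm ft}|\le1/2$ outside a ball, it follows that $\int_{|t|\ge T}|f^{\rm ft}|^2\le CT^{-2s}$ for all $T>0$. The same holds for $G$. The Cauchy–Schwarz inequality on dyadic shells now bounds the integral by
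$$
C\sum_{T\in2^{\mathbb Z}}\min\{1,(h_JT)^{2s}\}\,T^{1-2s}\le Ch_J^{2s-1}.\qquad∎
$$

**Lemma 3.** *In the setting of Section A.2, consider any sequential design and suppose $\sqrt d\,b\le1$. Take expectations under $P_0$ given $\mathcal G$. Let $S$ be a set of units with regressors in $\mathcal C$, and let $m_S$ be the number of measurements spent on them. If $\chi$ is a function of $(X_i^*)_{i\in S}$ with $|\chi|\le1$ and $E\chi=0$, then*
$$
E\big[E[\chi|\mathcal D]^2\big]\le4C_0d\,b^2\,E|\chi|\;Em_S .
$$

*Proof.* Let $\mu=E\chi^+=E\chi^-$, which we may assume is positive. Let $P$ be the law of the measurements, and let $P_\pm$ be their law when the regressors are reweighted by $\chi^\pm/\mu$. Then $\ell_\pm=dP_\pm/dP=E[\chi^\pm|\mathcal D]/\mu$ and $\mu(\ell_++\ell_-)\le1$. Hence
$$
E[\chi|\mathcal D]^2=\mu^2(\ell_+-\ell_-)^2\le2\mu(\sqrt{\ell_+}-\sqrt{\ell_-})^2\le4\mu\sum_\pm(\sqrt{\ell_\pm}-1)^2 .
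$$
The squared Hellinger distance $E(\sqrt{\ell_\pm}-1)^2$ is at most $\mathrm{KL}(P\|P_\pm)$.

We bound this divergence by a coupling, as in Wang *et al.* (2022). Couple the original and reweighted regressor vectors, $x$ and $x'$, so that they agree outside $S$. For $i\in S$, $x_i$ and $x_i'$ lie in the same block. By the chain rule, the divergence between the laws of the measurements given $x$ and given $x'$ is at most $C_0db^2E[m_S|x]$. Joint convexity gives $\mathrm{KL}(P\|P_\pm)\le C_0db^2Em_S$. The result follows since $2\mu=E|\chi|$. ∎

**Lemma 4.** *Let $\xi\in\mathbb R^d$, and let $Z_0,\dots,Z_\ell$ satisfy $E|Z_m-\xi|^{d+1}\le Ch_m^{d+1}$. Put*
$$
a_m=1+\min(m,\ell-m),\qquad p_l=\min_{m\le l}\Big(1+\frac{|Z_m|}{a_mh_m}\Big)^{-d-1}.
$$
*Then, uniformly in $l\le\ell$,*
$$
Ep_l\le C\Big(1+\frac{|\xi|}{a_lh_l}\Big)^{-d-1},\qquad E\frac1{p_\ell}\le C\Big(1+\frac{|\xi|}{h_\ell}\Big)^{d+1}.
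$$

*Proof.* The first bound follows from
$$
p_l\le\{1+|\xi|/(a_lh_l)\}^{-d-1}(1+|Z_l-\xi|/h_l)^{d+1}.
$$
For the second, $a_mh_m\ge h_\ell$ gives
$$
\frac1{p_\ell}\le C\Big(1+\frac{|\xi|}{h_\ell}\Big)^{d+1}\Big\{1+\sum_{m\le\ell}\Big(\frac{|Z_m-\xi|}{a_mh_m}\Big)^{d+1}\Big\},
$$
and $\sum_m a_m^{-d-1}\le C$. ∎

## Appendix C. Proof of Theorem 1 (sequential case)

### C.1. Upper bound

To *screen a vector $\xi$ to depth $\ell$*, draw an independent uniform variable $U$ on $[0,1]$ and observe $Z_0,\dots,Z_\ell$ in turn. Stop as soon as $U>p_l$, with $p_l$ as in Lemma 4. The *weight* of the screen is $1\{U\le p_\ell\}/p_\ell$. Given all the $Z_m$, it has mean one and second moment $1/p_\ell$.

*One batch at scale $j$.* Write $h=h_j$. Choose $\ell\le j$, and set $w=h_\ell$ and $n=1+\lceil h^{-\kappa_0}w^{-d/2}\rceil$. Let $\mathcal Z$ be a fixed cube containing every point within distance one of the support of any $W_j*G$. Draw $z$ uniformly from $\mathcal Z$, and let $\Omega$ be the ball of radius $w$ about $z$. Take $n$ new units and proceed in three stages.

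1. For each unit, screen $X_i^*-z$ to depth $\ell$. Here $Z_m+z$ is a mean of $2^m$ fresh replicates. Call the weight $I_i$.
2. If $d\ge4s+2$, screen $X_i^*-X_k^*$ to depth $j$ for each ordered pair of survivors, with a separate uniform variable for each pair. Here $Z_m$ is the difference of the two units' means of $2^m$ fresh replicates. A unit's mean is shared among its pairs and is obtained only if one of them is still being screened. Call the weight $I_{ik}$. If $d<4s+2$, skip this stage and put $I_{ik}=1$.
3. For each unit in a surviving pair, compute $\mathbb W_{ij}$ and $\mathbb V_{ij}$ from fresh replicates, with $\pi_l=\min(1,2^{-3(l-j)/2})$. This costs at most $Ch^{-2}$ measurements per unit in expectation.

The batch returns
$$
T_j=\frac{|\mathcal Z|}{|\Omega|}\frac1{n(n-1)}\sum_{i\ne k}A_{ik},\qquad A_{ik}=I_iI_kI_{ik}\,Y_i\int_\Omega\mathbb W_{ij}\mathbb V_{kj}.
$$
For the analysis, regard all replicates as generated in advance, although only those needed are observed. The three stages then use independent variables given $z$ and the units.

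*Mean and variance.* We have
$$
E[T_j|z]=\frac{|\mathcal Z|}{|\Omega|}\int_\Omega(W_j*G)(V_j*f).
$$
Thus $ET_j=\theta_j$, and $|E[T_j|z]|\le Ch^{2s-1}$ by Lemma 2.

By Lemma 4, the conditional second moments of $I_i$ and $I_{ik}$ are at most $C(1+|X_i^*-z|/w)^{d+1}$ and $C(1+|X_i^*-X_k^*|/h)^{d+1}$. For $x\in\Omega$, write $t_i=1+|x-X_i^*|/h$. Then
$$
1+|X_i^*-z|/w\le2t_i,\qquad 1+|X_i^*-X_k^*|/h\le t_it_k .
$$
When we apply Minkowski's inequality and (4), the three weights therefore contribute at most $C(t_it_k)^{d+1}$. This is absorbed by replacing $\rho_j$ with $\tilde\rho(x)=h^{-d}(1+|x|/h)^{-d-1}$. Integrating over the units gives
$$
E[|A_{ik}|^2|z]\le Ch^{-2}\int_\Omega\int_\Omega(\tilde\rho*\tilde\rho)(x-x')^2\,dx\,dx'\le Ch^{-2-d}w^d.
$$
Given $z$, the projections of $A_{ik}$ on the variables of a single unit are $I_iY_i\int_\Omega\mathbb W_{ij}(V_j*f)$ and $I_k\int_\Omega(W_j*G)\mathbb V_{kj}$. By the same argument, their second moments are at most
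$$
Ch^{2s-2}\|\tilde\rho*1_\Omega\|_2^2\le Ch^{2s-2}w^d.
$$
Given $z$, terms with no common index are independent, and terms with one common index are correlated only through these projections. Hence
$$
E|T_j|^2\le C\Big\{h^{4s-2}+\frac{h^{2s-2}}{nw^d}+\frac{h^{-2-d}}{n^2w^d}\Big\}\le Ch^{4s-2}, \tag{11}
$$
by the choice of $n$ and because $w\ge h$.

*Expected cost.* Since $f$ is bounded, Lemma 4 shows that a unit survives step $l$ of stage 1 with probability at most $C(a_lh_l)^d$. Stage 1 therefore costs at most $Cn\sum_{l\le\ell}a_l^dh_l^{d-2}$. This is at most $Cn/w$ for $d=1$, $Cn(j+1)^3$ for $d=2$, and $Cn$ for $d\ge3$. The expected number of survivors is at most $Cnw^d$. If stage 2 is skipped, stage 3 costs at most $Cnw^dh^{-2}$.

If stage 2 is used, the expected number of pairs surviving its step $l$ is at most $C(j+1)^dn^2w^dh_l^d$. To see this, apply Lemma 4 and integrate first over $X_k^*$ and then over $X_i^*$. The number of active units is bounded both by the number of stage 1 survivors and by twice the number of active pairs. Stages 2 and 3 therefore cost at most
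$$
C(j+1)^dnw^d\sum_{l\le j}h_l^{-2}\min(1,nh_l^d)\le C(j+1)^{d+1}n^{1+2/d}w^d,
$$
where we used $\min(1,x)\le x^{2/d}$.

Choose $\ell$ as follows.

- If $d=1$, take $w=h$. Then $n/h\asymp h^{-\kappa_S}$.
- If $2\le d<4s+2$, take $w^d\asymp h^2$. Then $n\asymp h^{-\kappa_S}$.
- If $d\ge4s+2$, take $w^d\asymp h^{2\kappa_S/d}$, which is compatible with $w\ge h$ because $\kappa_S\le d$. Then $n\asymp h^{-\kappa_S}$ and $n^{2/d}w^d\asymp1$.

In every case a batch has expected cost at most $C\lambda_jh_j^{-\kappa_S}$. Here $\lambda_j=1$ if $d\ne2$ and $d<4s+2$, and $\lambda_j=(j+1)^{d+1}$ otherwise.

*Combining the batches.* Put
$$
\gamma=(4s-2-\kappa_S)/2,\qquad \varepsilon=h_J^{2s-1},\qquad \Gamma=\sum_{j\le J}h_j^\gamma .
$$
The sign of $\gamma$ is that of $s-s_*$. At each scale $j\le J$, average $\lceil\varepsilon^{-2}\Gamma h_j^{4s-2-\gamma}\rceil$ independent batches, and add the averages. By (11) and Lemma 2, the mean squared error is at most $C\varepsilon^2$. The expected cost is at most
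$$
C\sum_{j\le J}\lambda_j\big(\varepsilon^{-2}\Gamma h_j^\gamma+h_j^{-\kappa_S}\big)\le
\begin{cases}C\varepsilon^{-2},&\gamma>0,\\ C\lambda_J(J+1)^2h_J^{-\kappa_S},&\gamma=0,\\ C\lambda_Jh_J^{-\kappa_S},&\gamma<0.\end{cases}
$$
Take the largest $J$ for which the right side is at most $\alpha N/2$. Stop and report zero if the procedure would exceed the budget. The inequalities of Markov and Chebyshev give the upper bounds in part (ii).

### C.2. Lower bound

The bound $cN^{-1/2}$ was proved in Section A.2. For the other term we use (9), (10) and Pinsker's inequality.

*Case $d\le2$.* Take $b=h$. For cell $a$, let $n_a$ be its number of units, $S_a=\sum_iv_{ia}$ and $Q_a=\sum_iv_{ia}^2$. Applying Lemma 3 to each unit gives
$$
\sum_aE_0[Q_a|\mathcal G]\le Ch^2N. \tag{12}
$$
Since $1+x=\sqrt{1-x^2}\,e^{\operatorname{artanh}x}$, we have $\Lambda=\prod_a\Lambda_a$ with
$$
\Lambda_a=\Big\{\prod_i(1-\delta^2v_{ia}^2)^{1/2}\Big\}\cosh\Big(\sum_i\operatorname{artanh}(\delta v_{ia})\Big). \tag{13}
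$$
As $\cosh\ge1$, (12) gives $-E_0\log\Lambda\le C\delta^2h^2N$. Here $\kappa_S=2s+2$, so $h\asymp N^{-1/\kappa_S}$ makes this at most $Cc_0^2$, as required.

*Case $3\le d<4s+2$.* Again take $b=h$. The argument of $\cosh$ in (13) differs from $\delta S_a$ by at most $\delta^3Q_a$. Convexity of $\log\cosh$ gives
$$
\log\cosh(x+y)\ge\log\cosh x-|xy|\ge x^2/2-x^4/12-|xy|.
$$
Therefore
$$
-\log\Lambda_a\le\frac{\delta^2}2(Q_a-S_a^2)+\delta^4\Big(\frac{Q_a}2+n_aQ_a+\frac{S_a^4}{12}\Big). \tag{14}
$$

Condition on $\mathcal G$, fix the cell, and drop the index $a$. Consider the posterior means $v_i$ of the units in this cell as sampling proceeds. Under $P_0$ they are martingales in $[-1,1]$ that start at zero. At each step at most one of them moves, and which one is determined by the past. Thus $B=\sum_{i<k}v_iv_k$ is a martingale. Since $S^2-Q=2B$, the first term of (14) has mean zero.

To control $S^4$, let
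$$
\Phi=\sum_i(1-v_i^2)(S-v_i)^2\ge0.
$$
Suppose $v_i$ moves with conditional variance $\sigma^2$. The expected increments of $B^2$, $\Phi$ and $Q$ are, respectively,
$$
\sigma^2(S-v_i)^2,\qquad -\sigma^2(S-v_i)^2+\sigma^2\sum_{k\ne i}(1-v_k^2),\qquad\sigma^2 .
$$
Hence $B^2+\Phi-nQ$ is a supermartingale starting at zero, and $EB^2\le nEQ$. Because $S^4=(Q+2B)^2\le2nQ+8B^2$, we obtain $ES^4\le10nEQ$.

By (14), $E_0[-\log\Lambda_a|\mathcal G]\le3\delta^4n_aE_0[Q_a|\mathcal G]$. Summing over cells and using (12),
$$
-E_0\log\Lambda\le C\delta^4h^2N\,E_0\max_an_a .
$$
Take $h\asymp N^{-1/\kappa_S}$. Here $\kappa_S>d$, so $Nh^d$ grows like a positive power of $N$. The counts $n_a$ are binomial, and
$$
E_0\max_an_a\le\log\sum_aE_0e^{n_a}\le CNh^d.
$$
The divergence is therefore at most $Cc_0^4h^{4s+2+d}N^2\le Cc_0^4$, as required.

*Case $d\ge4s+2$.* Now $\kappa_S\le d$, so we can take $b\asymp N^{-1/d}$ and $h\asymp N^{-1/\kappa_S}$ with $h\le b$. Put $c_0=(\log N)^{-2}$. Let $n_A$ be the number of units in block $A$. There are $O(N)$ blocks, each with bounded expected count, so $\max_An_A\le\log N$ with probability tending to one. Condition on a value of $\mathcal G$ for which this holds.

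We have $\Lambda=\prod_A\Lambda_A$, where $\Lambda_A=1+E_0[\chi_A|\mathcal D]$ and
$$
\chi_A=E_\omega\prod_{i:\,X_i^*\in A}\Big\{1+\delta\sum_a\omega_a\zeta_a(X_i^*,Y_i)\Big\}-1 .
$$
This variable has conditional mean zero. Odd powers of $\delta$ vanish on averaging over $\omega$, so for large $N$,
$$
|\chi_A|\le\cosh(\delta n_A)-1\le(\delta\log N)^2\le\tfrac12.
$$
Moreover, $\chi_A=0$ unless two units share a cell, which has conditional probability at most $(\log N)^2(h/b)^d$. Apply Lemma 3 to $\chi_A/(\delta\log N)^2$ and sum over blocks:
$$
\sum_AE_0[(\Lambda_A-1)^2|\mathcal G]\le C\delta^4(\log N)^6(h/b)^db^2N\le Cc_0^4(\log N)^6\to0 .
$$
The last inequality uses $h^{4s+d}N^{2-2/d}\asymp1$.

Now $E_0[\Lambda_A|\mathcal G]=1$, and $-\log x\le1-x+(1-x)^2$ for $x\ge1/2$. So the conditional divergence tends to zero, uniformly over these values of $\mathcal G$. The law of $\mathcal G$ is common to all hypotheses, so the total variation distance also tends to zero. By (9), $R_S(N)\ge c(\log N)^{-4}N^{-(2s-1)/\kappa_S}$. ∎

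## Appendix D. Proofs of Theorem 2 and the corollary

*Proof of Theorem 2 (i).* The data can be simulated from $m$ measurements on each of $N$ units. For that array, the outcomes and the unit means are sufficient. The error of a unit mean has the $N(0,\sigma^2I_d/m)$ density, which we call $\phi_m$.

Use the construction of Section A.2 with all $\omega_a=1$, choosing $\varphi$ to have vanishing moments of all orders below an integer $\nu$. The same then holds for $\zeta_a(\cdot,y)$. Taylor expansion of $x\mapsto\phi_m(\cdot-x)$ about $x_a$, in $L^1$, gives
$$
\|\zeta_a(\cdot,y)*\phi_m\|_1\le C_\nu h^d(h\sqrt m)^\nu .
$$
Summing over cells and units bounds the total variation distance by $C_\nu N(h\sqrt m)^\nu$. This tends to zero for $h\asymp m^{-1/2}N^{-2/\nu}$. Taking $\nu\ge(4s-2)/\eta$ and using (9) proves the first claim.

A balanced design has at most $N/m$ units, so the parametric bound of Section A.2 gives an error of at least $c(m/N)^{1/2}$. Use this bound if $m\ge N^{1/(2s)}$, and the first claim otherwise. ∎

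*Proof of Theorem 2 (ii).* Use the design of Section A.1 with $h_J\asymp n^{-1/(4s-2)}$. For $s\ge2+d/4$, the bound (8) is $O(n^{-1/2})$. We truncate (2) by Richardson extrapolation, as in Lemaire and Pagès (2017).

Let $\nu=\lceil4/\eta\rceil$ and $\ell=J+\lceil(\eta/2)\log_2n\rceil$. Let $\beta_0,\dots,\beta_{\nu-1}$ solve the Vandermonde system
$$
\sum_t\beta_t2^{-tk}=1\{k=0\},\qquad k=0,\dots,\nu-1 .
$$
Multiply the $l$-th correction in (2) by $\sum_{t:\,\ell+t\ge l}\beta_t$. These multipliers are bounded, so (4) still holds. They vanish for $l\ge\ell+\nu$, so no unit needs more than $Cn^{1/(2s-1)+\eta/2}$ measurements. This respects the stated cap for large $N$.

The conditional mean of the modified kernel is $\sum_t\beta_tE[\psi(x-\bar X_{\ell+t})|\text{unit}]$. Expand $\psi$ about $x-X^*$ to order $\nu-1$. The conditional moments of $\bar X_l-X^*$ of orders $1,\dots,\nu-1$ are polynomials in $2^{-l}$ of degree below $\nu$ with no constant term, so they cancel. Bounding the remainder as in Lemma 1 shows that the conditional bias is at most
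$$
C(h_\ell/h_j)^\nu\rho_j(x-X^*)\le Cn^{-1}\rho_j(x-X^*).
$$
Thus $E[Y_i\mathbb W_{ij}]$ and $h_jE\mathbb V_{ij}$ change by $O(1/n)$ in both $L^1$ and $L^\infty$. Since $1/n\le Ch_j^s$, the modified means obey the first two bounds of Lemma 2, and (6) and (7) are unchanged. The mean of $H_j$ changes by $O(n^{-1}h_j^{s-1})$, which sums to $O(1/n)$. Hence (8) persists, and the budget is enforced as before. ∎

*Proof of the corollary.* The probabilities $\pi_l$ satisfy the condition of Lemma 1. By (6), $\|r_j\|\le Ch_j^{s-2-\eta}$. So $r=\sum_{j\ge0}r_j$ converges in $L^2$, and its law does not depend on $n$. By (7),
$$
\sum_{j\le J}\|H_j\|\le Ch_J^{-3-2\eta-d/2}=o(\sqrt n).
$$
The bias is $o(n^{-1/2})$ by Lemma 2. Therefore (5) gives
$$
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\{r(i)-Er\}+o_p(1),
$$
and the central limit theorem applies with $\Sigma=Var(r)$.

Given the data of unit $i$, $\hat r_i$ is an average of $n-1$ i.i.d. terms with mean $\sum_{j\le J}r_j(i)$. Hence
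$$
\|\hat r_i-r(i)\|\le\frac{2\|H\|}{\sqrt{n-1}}+\sum_{j>J}\|r_j\|\to0 .
$$
Thus $n^{-1}\sum_i|\hat r_i-r(i)|^2\to0$ in probability. Consistency of the sample covariance follows from the law of large numbers and the Cauchy–Schwarz inequality. ∎

## References

[1] Acharya, J., Canonne, C. L., Liu, Y., Sun, Z. and H. Tyagi (2022) Interactive inference under information constraints, *IEEE Transactions on Information Theory*, 68, 502-516.

[2] Bickel, P. J. and Y. Ritov (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā A*, 50, 381-393.

[3] Birgé, L. and P. Massart (1995) Estimation of integral functionals of a density, *Annals of Statistics*, 23, 11-29.

[4] Blanchet, J. H. and P. W. Glynn (2015) Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization, *Proceedings of the Winter Simulation Conference*.

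[5] Broadie, M., Du, Y. and C. C. Moallemi (2011) Efficient risk estimation via nested sequential simulation, *Management Science*, 57, 1172-1194.

[6] Butucea, C., Rohde, A. and L. Steinberger (2023) Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional, *Annals of Statistics*, 51, 464-486.

[7] Dong, H., Otsu, T. and L. Taylor (2021) Average derivative estimation under measurement error, *Econometric Theory*, 37, 1004-1033.

[8] Dong, H. and Y. Sasaki (2022) Estimation of average derivatives of latent regressors: with an application to inference on buffer-stock saving, arXiv:2209.05914.

[9] Fan, Y. (1995) Average derivative estimation with errors-in-variables, *Journal of Nonparametric Statistics*, 4, 395-407.

[10] Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution, *Annals of Mathematical Statistics*, 19, 293-325.

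[11] Lemaire, V. and G. Pagès (2017) Multilevel Richardson–Romberg extrapolation, *Bernoulli*, 23, 2643-2692.

[12] Powell, J. L., Stock, J. H. and T. M. Stoker (1989) Semiparametric estimation of index coefficients, *Econometrica*, 57, 1403-1430.

[13] Replication counts for estimating a distribution of means, preprint, arXiv:2612.50815.

[14] Rhee, C.-H. and P. W. Glynn (2015) Unbiased estimation with square root convergence for SDE models, *Operations Research*, 63, 1026-1043.

[15] Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*, Springer.

[16] Wang, Y., Baharav, T. Z., Han, Y., Jiao, J. and D. Tse (2022) Beyond the best: estimating distribution functionals in infinite-armed bandits, *Advances in Neural Information Processing Systems*, 35; arXiv:2211.01743.

[17] Where curvature matters in adaptive estimation of nested expectations, preprint, arXiv:2612.50848.
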